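# Verified Exploration without an Intervention Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) in which a monitor blocks every action that has not been formally proved safe. The regret bound of Anderson, Verma, Dillig and Chaudhuri for this setting contains a term proportional to the probability $\zeta$ of an intervention, and this term does not decrease with training. We remove it. Our algorithm, Accrue, retains the invariants of the shields it has synthesized and treats blocked actions optimistically. After $N$ episodes and $T$ verified shields, its regret against a finite shield class $\mathcal G$ is $\tilde O\big(\sqrt{K\log|\mathcal G|/N}+(1+K\zeta)/T\big)$ plus the synthesis error, where $K$ measures the size of the action space. The class need not be convex, and the cost need only be gradient dominated. Every executed action is safe in the worst case. For a fixed horizon and dominance constant, lower bounds match the dependence on episodes and the price $K\zeta/T$ of the monitor up to logarithms.

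## 1 Introduction

Formal methods can keep a learning agent out of unsafe states even while it explores. The agent is given a *shield*, a policy that comes with a proof of safety. A *monitor* replaces any proposed action that the proof does not cover [3, 12].

Anderson, Verma, Dillig and Chaudhuri [5] introduced Revel, which improves the shield and its proof during learning. Their main theorem treats Revel as approximate mirror descent on a convex cost $J$. It bounds the average regret of $T$ successive shields by

$$O\Big(\sigma\sqrt{1/T+\epsilon}+\beta+L_J\zeta\Big).\tag{1}$$

Here $\sigma^2$ and $\beta$ are the variance and bias of sampling, $\epsilon$ is the projection error, $L_J$ is a Lipschitz constant, and $\zeta$ bounds the probability of an intervention.

The last term is the one caused by verification, and it limits the theorem considerably. A conservative shield blocks a constant fraction of proposals, in which case (1) does not imply convergence. The mirror descent argument also needs a convex class of shields. Shields with different invariants cannot in general be mixed safely, since one may lead to a state from which the other fails.

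We overcome both problems using two facts about the bias that the monitor introduces. When costs are nonnegative, ignoring blocked actions can only make a competing shield look better. The learner may then select a shield that only appears good, but that shield's invariant unblocks the actions responsible for the error. If the learner keeps all its invariants, these errors telescope, and their total over $T$ rounds is logarithmic in $T$.

We obtain three results.

- Theorem 1 gives a regret bound with no persistent intervention term, for nonconvex shield classes and gradient-dominated costs. It uses a gradient estimator built from safe episodes, so it has no term $\beta$ either.
- Proposition 1 shows that in the convex setting, $L_J\zeta$ can be deleted from (1) for the original mirror descent update, once costs are shifted to be nonnegative.
- Theorem 2 gives matching lower bounds on the number of verified shields and the number of episodes.

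## 2 Preliminaries

**Safe Exploration.** We use the model of [5]. An MDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, an unknown transition kernel $P$, an unknown bounded cost $c$, and a discount $\gamma\in(0,1)$. Episodes start from a fixed distribution on $\mathcal S_0$. The learner knows a set $\mathcal S_U$ of unsafe states, and sets $P^\#(s,a)$ that contain all possible successors of $(s,a)$. All sets and maps below are assumed measurable.

Let $H=1/(1-\gamma)$. We shift and rescale the cost so that $0\le c\le 1/H$. The discounted cost $J(\pi)$ and the value functions $V^\pi,Q^\pi$ then lie in $[0,1]$. Policies are stochastic, and linear combinations of policies are combinations of their action distributions. We write $d^\pi$ for the normalized discounted state distribution. The performance difference identity [14] states that, from any initial distribution,

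$$J(\pi')-J(\pi)=H\,\mathbb E_{s\sim d^\pi}\int Q^{\pi'}(s,a)\,(\pi'-\pi)(da\mid s).\tag{2}$$

**Formal Verification.** A set $\phi\subseteq\mathcal S$ *admits* $(s,a)$ if $P^\#(s,a)\subseteq\phi$. A policy *keeps* $\phi$ if $\phi$ admits every action that the policy can take at a state of $\phi$. A *shield* is a policy $g$ together with an invariant $\phi_g$ that $g$ keeps and that satisfies $\mathcal S_0\subseteq\phi_g\subseteq\mathcal S\setminus\mathcal S_U$. We fix a class $\mathcal G$ of shields and measure regret against $J^*=\inf_{g\in\mathcal G}J(g)$.

The *override* $g\triangleright\pi$ follows $g$ on $\phi_g$ and $\pi$ elsewhere. It never leaves $\phi_g$, so $J(g\triangleright\pi)=J(g)$. By (2), the derivative of $J$ at $\pi$ toward $g\triangleright\pi$ is

$$\partial_gJ(\pi)=H\,\mathbb E_{s\sim d^\pi}\Big[\mathbf 1\{s\in\phi_g\}\Big(\int Q^\pi(s,a)\,g(da\mid s)-V^\pi(s)\Big)\Big].$$

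Exploratory actions come from a fixed stochastic policy $f$, which may be a neural network and is never verified. We represent a shield by its guarded density

$$r_g(s,a)=\mathbf 1\{s\in\phi_g\}\,\frac{dg(\cdot\mid s)}{df(\cdot\mid s)}(a).$$

Let $\zeta$ bound the probability that $\phi_g$ does not admit $a\sim f(\cdot\mid s)$, over all $g\in\mathcal G$ and $s\in\phi_g$. This is no restriction, since $\zeta=1$ is allowed throughout.

## 3 Learning Algorithm

Accrue follows the three phases of Revel, with a guarded form of conservative policy iteration [14] in place of mirror descent.

> **Algorithm 1: Accrue**
>
> **Input:** a shield $g_1$, a proposal policy $f$, integers $T,B\ge1$, and $\nu\ge1$.
>
> Set $\pi_1=g_1$ and $\Phi_1=\phi_{g_1}$. For $t=1,\dots,T$:
>
> 1. **Lift.** Combine $\pi_t$ with $f$ under the monitor $P^\#(s,a)\subseteq\Phi_t$.
> 2. **Update.** Run $B$ monitored episodes and form the estimate $\hat\ell_t$ of Appendix A.
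> 3. **Project.** Synthesize $g_{t+1}\in\mathcal G$ that approximately minimizes $\hat\ell_t$. Set $\Phi_{t+1}=\Phi_t\cup\phi_{g_{t+1}}$ and define $\pi_{t+1}$ by (4).
>
> **Return** $\pi_{T+1}$ and its invariant $\Phi_{T+1}$.

**Lift.** The monitor uses the union of all invariants obtained so far, so an admitted action stays admitted. Let $\operatorname{adm}(s,a)$ be the first $t$ for which $\Phi_t$ admits $(s,a)$, or $\infty$ if there is none.

**Update.** Write $d_t,Q_t,V_t$ for the quantities belonging to $\pi_t$. The learner cannot observe $Q_t$ at blocked actions. It estimates the *censored derivative*

$$\ell_t(g)=\mathbb E_{s\sim d_t}\Big[\int_{\operatorname{adm}(s,a)\le t}r_g(s,a)Q_t(s,a)\,f(da\mid s)-\mathbf 1\{s\in\phi_g\}V_t(s)\Big].\tag{3}$$

Each episode follows $\pi_t$ except for one admitted probe action. The estimate $\hat\ell_t$ reuses all earlier episodes, although they were collected under other policies and stricter monitors.

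**Project.** With $\eta_{t+1}=2\nu/(t+2\nu)$, set

$$\pi_{t+1}=\begin{cases}(1-\eta_{t+1})\pi_t+\eta_{t+1}g_{t+1}&\text{on }\phi_{g_{t+1}}\cap\Phi_t,\\ g_{t+1}&\text{on }\phi_{g_{t+1}}\setminus\Phi_t,\\ \pi_t&\text{elsewhere.}\end{cases}\tag{4}$$

Thus $\pi_t$ is a randomized decision list of shields, and it needs no verification of its own. Within $\Phi_{t+1}$, rule (4) uses $\pi_t$ only on $\Phi_t$ and uses $g_{t+1}$ only on $\phi_{g_{t+1}}$. By induction, $\pi_t$ keeps $\Phi_t$. Probes are admitted by $\Phi_t$ too, so no episode can reach $\mathcal S_U$, even under the worst-case dynamics.

### 3.1 Instantiation with Piecewise Linear Shields

Let $\mathcal A$ be a bounded region of Euclidean space and let $f$ be uniform on it. Suppose the verifier certifies a piecewise linear controller for every action in a ball of fixed radius around its output, with the ball contained in $\mathcal A$. Playing uniformly in that ball gives a shield with $r_g\le K=\operatorname{vol}(\mathcal A)/\operatorname{vol}(\text{ball})$.

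If a controller and its invariant are encoded in $p$ bits, then $|\mathcal G|\le2^p$. The objective $\hat\ell_t(g)$ is a weighted sum of terms $r_g(s,a)$ and $\mathbf 1\{s\in\phi_g\}$ over recorded points, so synthesis is a weighted classification problem over verified programs. For a finite action set, deterministic shields are allowed and $K=|\mathcal A|$.

### 3.2 Theoretical Analysis

We make the following assumptions.

1. **Overlap.** $0\le r_g\le K$ for all $g\in\mathcal G$.
2. **Class size.** One of the following holds.
   - (a) $\mathcal G$ is finite. Put $\mathcal C=K\ln(2|\mathcal G|)$.
   - (b) $r_g(s,a)=\langle v_g,\psi(s,a)\rangle$ in a separable Hilbert space, with $\|v_g\|\le D$ and $\|\psi\|\le\sigma$. Put $\mathcal C=\sigma^2D^2$. Assumption 1 then holds with $K=\sigma D$.
3. **Synthesis.** The errors $\epsilon_t=\hat\ell_t(g_{t+1})-\inf_g\hat\ell_t(g)$ satisfy $\mathbb E\epsilon_t\le\epsilon$.
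4. **Gradient dominance.** For some $\xi\ge0$, every policy $\pi$ that the algorithm can produce satisfies
$$J(\pi)-J^*\le\nu\sup_{g\in\mathcal G}\big(-\partial_gJ(\pi)\big)+\xi.$$

In 2(b), $\psi$ is the likelihood-ratio feature of the gradient estimate, so $\sigma$ plays the same role as in (1). A bound $\int\|\psi(s,a)\|f(da\mid s)\le\sigma$ at every state would suffice: reweight $f$ proportionally to $\|\psi\|$ and rescale $\psi$.

Assumption 4 adapts variational gradient dominance [8, 17] to guarded policies. If $J$ is convex on a convex policy class that contains the iterates and their overrides, it holds with $\nu=1$ and $\xi=0$.

It also holds for nonconvex costs. Consider a corridor of $L$ stages, where passing stage $i$ saves $\rho_i>0$ and a failure forfeits all later savings. Suppose $\pi$ passes stage $i$ with probability $p_i$, and a shield $g^*$ passes all stages. Then
$$J(\pi)-J^*=\sum_i\rho_i(1-p_1\cdots p_i),\qquad -\partial_{g^*}J(\pi)\ge(\min_i\rho_i)(1-p_1\cdots p_L).$$
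So $\nu=\sum_i\rho_i/\min_i\rho_i$ works, even when the first monitor blocks the entrance.

Let $\Lambda=1+\ln T$, and let $N=TB$ be the total number of episodes. The blocked mass of a shield in round $t$ is
$$U_t(g)=\mathbb E_{s\sim d_t}\int_{\operatorname{adm}(s,a)>t}r_g(s,a)\,f(da\mid s).$$
The first lemma controls the bias from the monitor, and the second controls the sampling error. All proofs are in Appendix B.

**Lemma 1.** *Under Assumption 1, on every run and for all $t$ and $g$,*
$$0\le\partial_gJ(\pi_t)/H-\ell_t(g)\le U_t(g).$$
*Moreover, $\sum_{t=1}^TU_t(g_{t+1})\le3K\zeta\nu H\Lambda$.*

**Lemma 2.** *Under Assumptions 1 and 2, the errors $e_t=\sup_g|\hat\ell_t(g)-\ell_t(g)|$ satisfy*
$$\frac1T\sum_{t=1}^T\mathbb Ee_t\le13\sqrt{\nu H\Lambda^3\mathcal C/N}.$$

**Theorem 1.** *Every policy and every episode of Accrue is worst-case safe. Under Assumptions 1–4, both $\mathbb E\big[\frac1T\sum_{t=1}^TJ(\pi_t)\big]-J^*$ and $\mathbb EJ(\pi_{T+1})-J^*$ are at most*
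$$52(\nu H\Lambda)^{3/2}\sqrt{\frac{\mathcal C}{N}}+(6K\zeta+10)\frac{\nu^2H^2\Lambda}{T}+2\nu H\epsilon+\xi.$$

To compare with (1), take case 2(b) with $B=\nu=1$ and $\xi=0$, and treat $D,H$ as constants. The bound becomes $\tilde O(\sigma/\sqrt T+\epsilon)$ for every $\zeta\le1$. Taking $B\approx T$ gives the same rate in the number of episodes with only about $\sqrt N$ syntheses. This matters because synthesis takes most of the running time on eight of the ten benchmarks in [5].

The error $\epsilon$ here is measured in objective value, but in case 2(b) it can be obtained from a projection oracle. We have $\hat\ell_t(g)=\langle v_g,z_t\rangle$ with $\mathbb E\|z_t\|\le2\sigma$ (Appendix B.2). A point $v_g$ nearest to $-\lambda z_t$ minimizes $\hat\ell_t(g)+\|v_g\|^2/(2\lambda)$. Computing it to within distance $\epsilon'$ therefore gives $\epsilon\le2\sigma\epsilon'+D^2/(2\lambda)$, for any $\lambda>0$.

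The sign of the bias also improves the analysis of Revel's own update. Let $\mathcal H$ be a finite-dimensional inner product space spanned by policies. Let $\mathcal G\subseteq\mathcal H$ be compact and convex with diameter $D$, and let $J$ be convex on $\mathcal G$. At a shield $g_t$, the policy gradient with the intervened terms deleted is the vector $\tilde\nabla_t$ given by
$$\langle\tilde\nabla_t,v\rangle=H\,\mathbb E_{s\sim d^{g_t}}\int\mathbf 1\{P^\#(s,a)\subseteq\phi_{g_t}\}\,Q^{g_t}(s,a)\,v(da\mid s).$$
This is the directional form of the approximate gradient in the proof of Lemma 1 of [5].

**Proposition 1.** *Let $\hat\nabla_t$ estimate $\tilde\nabla_t$ with conditional bias at most $\beta$ and conditional second moment at most $\bar\sigma^2$. Let $R$ be $\alpha$-strongly convex and $L_R$-smooth, with Bregman divergence $D_R$. Suppose $g_{t+1}\in\mathcal G$ is within distance $\epsilon$ of the minimizer over $\mathcal G$ of $\eta\langle\hat\nabla_t,g\rangle+D_R(g,g_t)$. If $c\ge0$, then*
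$$\mathbb E\Big[\frac1T\sum_{t=1}^TJ(g_t)\Big]-J^*\le\frac{L_RD^2}{2\eta T}+\frac{\epsilon L_RD}{\eta}+\frac{\eta\bar\sigma^2}{2\alpha}+\beta D.$$

The quantity $\bar\sigma^2$ corresponds to $\sigma^2+L_J^2$ in the appendix of [5]. Choosing $\eta=\sqrt{1/T+\epsilon}/\bar\sigma$ gives (1) without its last term.

The sign of the cost matters. Suppose two initial actions lead to separate absorbing states and have values $-1/2$ and $-1$. Let the first shield choose the first action and block the second. The censored gradient is $(-1/2,0)$, so Euclidean projected descent never moves and has regret $1/2$.

## 4 Lower Bounds

A *monitored learner* knows $\mathcal G$ and starts with one shield. It may adaptively acquire $T$ more shields and run $N$ episodes of any length. It may execute only actions admitted by the union of the invariants it holds, and its output policy must keep that union. Accrue is such a learner.

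**Theorem 2.** *Let $\gamma=1/2$ and $K\ge2$. The following hold on finite MDPs with $K$ actions, uniform $f$, and $J$ affine in the policy, so that $\nu=1$ and $\xi=0$.*

*(i) Let $T\ge1$ and $1\le k<K$ be integers, and put $\zeta=k/K$. There is a shield class with $|\mathcal G|\le2T+k$ and intervention probability at most $\zeta$ such that, for any $N$, every monitored learner has expected regret at least $\frac1{12}\min\{1,K\zeta/T\}$ on some instance.*

*(ii) Let $m,N\ge1$ be integers. There is a class with $|\mathcal G|=K^m$ such that, for any $T$, every learner has expected regret at least*
$$\frac1{56}\min\Big\{1,\sqrt{\frac{K\ln|\mathcal G|}{N\ln K}}\Big\}$$
*on some instance.*

Hence, for fixed $\nu,H$, exact synthesis, $\xi=0$ and $K\zeta\ge1$, reaching a small regret $\Delta$ takes $\tilde\Theta(K\zeta/\Delta)$ verified shields and $\tilde\Theta(K\ln|\mathcal G|/\Delta^2)$ episodes in the worst case. Accrue attains both at once. Part (ii) is the standard bandit argument [6], included for completeness.

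## 5 Related Work

Three lines of work are closest to ours.

**Safety via Shielding.** The model and the lift–update–project structure come from Revel [5], which builds on Propel [18]. The later Spice algorithm [4] has a mirror descent bound with several additive error terms. Hunt et al. [13] and Oh et al. [16] show that a suitably permissive filter, given in advance, preserves asymptotic optimality. Our learner must assemble its filter from individual certificates, and we count how many it needs. Vignola et al. [19] prove near-optimality over a safely reachable set of policies under unknown dynamics, with safety holding with high probability.

**Learning under Interventions.** Wagener et al. [20] train the agent to avoid interventions. Daneshmand et al. [11] show that a masked gradient is unbiased for the return of the policy combined with its recovery controller. They bound the gap to the unassisted return by a multiple of the rate of leaving the safe region. Our guarantee instead compares the learner with the best verified shield, whose actions may initially be blocked. Underestimating unobserved costs is a known device, used in R-max [10] and in implicit exploration for bandits [15]. It is also standard that unions of controlled invariant sets are controlled invariant; see [9] for background. Lemma 1 connects these facts by charging the error of optimism to the growth of the invariant.

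**Policy Optimization without a Monitor.** Conservative policy iteration is due to Kakade and Langford [14]. Sherman, Koren and Mansour [17] analyze it as a Frank–Wolfe method under gradient dominance. They obtain an $O(\nu^2/T+\nu\epsilon)$ bound for fixed horizon, and our final recursion follows that approach. Agarwal, Bullins and Singh [1] obtain an $N^{-1/2}$ rate under coverage and completeness, using Hessian-based variance reduction. Their sample bound is quadratic in the coverage coefficient, whereas ours is cubic in $\nu$. Gradient dominance for policy gradient methods is also studied in [2, 8]. These methods may try any action. Our contribution is to obtain the $N^{-1/2}$ rate when the permitted actions depend on what has been verified so far. The reuse of trajectories unaffected by an update resembles incremental Monte Carlo PageRank [7].

## 6 Conclusion

Interventions need not cause persistent regret in verified exploration. For a fixed horizon and dominance constant, their worst-case price after $T$ verified shields is $\tilde\Theta(K\zeta/T)$.

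Several limitations remain. We have not shown that the powers of $\nu$ and $H$ are optimal. Accrue returns a list of shields, which need not belong to $\mathcal G$. It assumes a synthesis oracle and exact integration of the known policy $f$ over admitted actions. With continuous actions it needs stochastic shields, and $K$ can be exponential in the action dimension. As in [5], regret is measured on the shields and excludes exploratory actions. We report no experiments.

## Broader Impact

These results may reduce the incentive to loosen a monitor in order to help learning. The safety guarantee holds only if the worst-case model, the specification and the verifier are correct.

## References

[1] N. Agarwal, B. Bullins, K. Singh. Variance-reduced conservative policy iteration. ALT, 2023. arXiv:2212.06283.

[2] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

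[3] M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, U. Topcu. Safe reinforcement learning via shielding. AAAI, 2018.

[4] G. Anderson, S. Chaudhuri, I. Dillig. Guiding safe exploration with weakest preconditions. ICLR, 2023. arXiv:2209.14148.

[5] G. Anderson, A. Verma, I. Dillig, S. Chaudhuri. Neurosymbolic reinforcement learning with formally verified exploration. NeurIPS, 2020. arXiv:2009.12612.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[7] B. Bahmani, A. Chowdhury, A. Goel. Fast incremental and personalized PageRank. PVLDB, 2010.

[8] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. Operations Research, 2024.

[9] F. Blanchini. Set invariance in control. Automatica, 1999.

[10] R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

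[11] E. Daneshmand, M. Khadiv, G. Berseth, H.-C. Lin. SafeExplorer: An unbiased mixed-policy gradient for reinforcement learning with recovery interventions. TMLR, 2026. arXiv:2607.08925.

[12] N. Fulton, A. Platzer. Safe reinforcement learning via formal methods. AAAI, 2018.

[13] N. Hunt, N. Fulton, S. Magliacane, N. Hoang, S. Das, A. Solar-Lezama. Verifiably safe exploration for end-to-end reinforcement learning. arXiv:2007.01223, 2020.

[14] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[16] D. Oh et al. Provably optimal reinforcement learning under safety filtering. arXiv:2510.18082, 2025.

[17] U. Sherman, T. Koren, Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.

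[18] A. Verma, H. Le, Y. Yue, S. Chaudhuri. Imitation-projected programmatic reinforcement learning. NeurIPS, 2019. arXiv:1907.05431.

[19] L. Vignola, B. Lee, M. Prajapat, M. Wendl, M. Zeilinger, A. Krause, Y. As. Sampling-based safe reinforcement learning. arXiv:2605.19469, 2026.

[20] N. Wagener, B. Boots, C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021. arXiv:2106.09110.

## Appendix A: Safely Estimating the Censored Derivative

Old episodes say nothing about actions that were blocked when they were collected. We therefore label each possible episode with the round from which it can be sampled, and average its contribution over all rounds since then. Recent labels have had few rounds, so probes favor them.

**Executing $\pi_t$.** At each step, toss independent coins numbered $2,\dots,t$, where coin $\tau$ shows heads with probability $\eta_\tau$. At state $s$, use $g_\tau$ for the largest $\tau\ge2$ such that $s\in\phi_{g_\tau}$ and either coin $\tau$ shows heads or $s\notin\Phi_{\tau-1}$. If there is no such $\tau$, use $g_1$. This implements (4) and has the following property.

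> **(P)** If $s\in\Phi_\tau$ and coins $\tau+1,\dots,t$ show tails, then $\pi_t$ acts at $s$ exactly as $\pi_\tau$ does.

**The null probe.** Add a symbol $\bot$, meaning "follow the current policy." Define
$$\operatorname{adm}(s,\bot)=1,\qquad r_g(s,\bot)=-\mathbf 1\{s\in\phi_g\},\qquad\bar f_s=f(\cdot\mid s)+\delta_\bot.$$
The measure $\bar f_s$ has mass 2. Since $K\ge1$,
$$\int|r_g|\,d\bar f_s\le2,\qquad\int r_g^2\,d\bar f_s\le2K.\tag{5}$$

> **Algorithm 2: One episode of round $u$**
>
> 1. Draw independent $i,j\ge0$, each equal to $l$ with probability $(1-\gamma)\gamma^l$. Put $n=i+j+1$.
> 2. Toss all coins for steps $0,\dots,n-1$ in advance. Let $\kappa$ be the largest number of a coin showing heads, or 1 if there is none.
> 3. Follow $\pi_u$ for $i$ steps, reaching $s$. Define
> $$b(a)=\max\{\kappa,\operatorname{adm}(s,a)\},\qquad W=\int_{b(a)\le u}\frac{\bar f_s(da)}{u-b(a)+1}.$$
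> 4. Draw $a$ from $\{b(a)\le u\}$ with density $1/\big((u-b(a)+1)W\big)$ relative to $\bar f_s$. Execute it at step $i$, and follow $\pi_u$ afterwards.
> 5. Let $y\in[0,1]$ be $H$ times the cost at step $i+j$. Record $(u,n,s,a,y,W)$ and $b=b(a)$.

We have $W>0$ because $b(\bot)=\kappa\le u$. The probe is safe because $b(a)\le u$ implies $\operatorname{adm}(s,a)\le u$.

**The estimate.** Let $w_{u,t}=\prod_{\tau=u+1}^t(1-\eta_\tau)$. A record from round $u\le t$ contributes
$$X_t(g)=\min\{W,\theta\}\,\frac{u-b+1}{t-b+1}\,w_{u,t}^{\,n}\;y\,r_g(s,a).\tag{6}$$
The estimate $\hat\ell_t(g)$ is $1/B$ times the sum of (6) over all records from rounds $1,\dots,t$. Put $\bar\Gamma=10\nu H\Lambda^3$. We take $\theta=2\sqrt{\bar\Gamma B/(\mathcal CT)}$ in case 2(a), and $\theta=\infty$ in case 2(b).

## Appendix B: Theoretical Analysis

We repeatedly use $\sum_{t=1}^T1/t\le\Lambda$ and $\sum_{t=1}^T\eta_{t+1}\le2\nu\Lambda$.

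### B.1 Proof of Lemma 1

By (3),
$$\partial_gJ(\pi_t)/H-\ell_t(g)=\mathbb E_{s\sim d_t}\int_{\operatorname{adm}(s,a)>t}r_g(s,a)Q_t(s,a)\,f(da\mid s).$$
The first claim follows from $0\le Q_t\le1$.

For the second, define
$$\zeta_t=\mathbb E_{s\sim d_t}f(\operatorname{adm}>t\mid s),\qquad q_t=\mathbb E_{s\sim d_t}f(\operatorname{adm}=t+1\mid s).$$
On $\phi_{g_{t+1}}$, every action of $g_{t+1}$ is admitted by $\Phi_{t+1}$. Hence $U_t(g_{t+1})\le Kq_t$.

Every state of $\Phi_{t+1}$ lies in one of the invariants forming that union. So the function $s\mapsto f(\operatorname{adm}>t+1\mid s)$ takes values in $[0,\zeta]$ on $\Phi_{t+1}$, which carries both $d_t$ and $d_{t+1}$. Its means under these two distributions are $\zeta_t-q_t$ and $\zeta_{t+1}$.

By (P), runs of $\pi_t$ and $\pi_{t+1}$ can be coupled to agree until coin $t+1$ first shows heads. The discounted distribution samples a state after fewer than $H$ steps on average. The total variation distance between $d_t$ and $d_{t+1}$ is therefore at most $H\eta_{t+1}$, and
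$$q_t\le\zeta_t-\zeta_{t+1}+\zeta H\eta_{t+1}.$$
Summing and using $\zeta_1\le\zeta$ gives $\sum_tq_t\le\zeta(1+2\nu H\Lambda)\le3\zeta\nu H\Lambda$. ∎

### B.2 Proof of Lemma 2

**Step 1: Comparing rounds.** Fix any sequence of shields. Define a finite measure $M_t$ on tuples $(n,s,a,y,b)$ as follows. Perform steps 1–3 of Algorithm 2 for round $t$, integrate $a$ against $\bar f_s$ restricted to $\{b(a)\le t\}$, and complete the episode. The total mass $|M_t|$ is at most 2.

Since $\kappa\le t$, the restriction is simply $\operatorname{adm}(s,a)\le t$. The state $s$ has law $d_t$. Averaging $y$ over $j$ and the continuation gives $Q_t(s,a)$, or $V_t(s)$ when $a=\bot$. Thus
$$\ell_t(g)=\int y\,r_g\,dM_t.\tag{7}$$

Let $M_{t,\tau}$ be the restriction of $M_t$ to $\{b=\tau\}$. This event requires coins $\tau+1,\dots,t$ to show tails at all $n$ steps. Given $i,j$, that has probability $w_{\tau,t}^n$, independently of the other coins.

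When those coins show tails, (P) implies that the first $i$ steps follow $\pi_\tau$ and remain in $\Phi_\tau$. The remaining condition for $b=\tau$ is then the same as in round $\tau$. It forces $\operatorname{adm}(s,a)\le\tau$, so the probe stays in $\Phi_\tau$ and the continuation also follows $\pi_\tau$. Hence $dM_{t,\tau}=w_{\tau,t}^n\,dM_{\tau,\tau}$, and consequently
$$dM_{t,\tau}=w_{u,t}^n\,dM_{u,\tau}\qquad(\tau\le u\le t).\tag{8}$$
These identities hold for every sequence of shields, including the one chosen adaptively by the algorithm.

**Step 2: Bounding the new mass.** Since $\mathbb En=2H-1$, we have $\int n\,dM_{t-1}\le4H$. For $t\ge2$, identity (8) and the inequality $(1-\eta_t)^n\ge1-n\eta_t$ give
$$|M_t|\ge|M_{t,t}|+|M_{t-1}|-4H\eta_t.$$
As $M_1=M_{1,1}$, summation yields
$$\sum_{t=1}^T|M_{t,t}|\le2+8\nu H\Lambda\le10\nu H\Lambda.$$

Let $\mathbb E_u$ denote expectation over one episode of round $u$, given all earlier events. It depends only on $g_1,\dots,g_u$. By the definition of $W$ and (8),
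$$\mathbb E_uW=\sum_{\tau\le u}\frac{|M_{u,\tau}|}{u-\tau+1}\le\sum_{\tau\le u}\frac{|M_{\tau,\tau}|}{u-\tau+1}.$$
Set $\Gamma_t=\sum_{u\le t}\mathbb E_uW/(t-u+1)$. Summing two harmonic series gives, on every run,
$$\sum_{t=1}^T\Gamma_t\le\Lambda^2\sum_{\tau=1}^T|M_{\tau,\tau}|\le\bar\Gamma.\tag{9}$$

**Step 3: Mean and variance.** Fix $t$. Because the step sizes are deterministic, (6) is known as soon as its episode ends.

Let $X_t^\circ$ be (6) with $W$ in place of $\min\{W,\theta\}$. The factor $W(u-b+1)$ cancels the sampling density. By (8),
$$\mathbb E_uX_t^\circ(g)=\sum_{\tau\le u}\frac1{t-\tau+1}\int y\,r_g\,dM_{t,\tau}.$$
When we sum over $u\le t$, each $\tau$ occurs $t-\tau+1$ times. So (7) gives
$$\sum_{u\le t}\mathbb E_uX_t^\circ(g)=\ell_t(g).\tag{10}$$

Clipping has an effect only when $W>\theta$. Using $b\le u$, (5) and Markov's inequality,
$$|\mathbb E_uX_t(g)-\mathbb E_uX_t^\circ(g)|\le\frac{2\,\mathbb E_u\mathbf 1\{W>\theta\}}{t-u+1}\le\frac{2\,\mathbb E_uW}{\theta(t-u+1)}.\tag{11}$$
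Likewise,
$$\mathbb E_uX_t(g)^2\le\mathbb E_u\Big[W\int_{b(a)\le u}\frac{u-b(a)+1}{(t-b(a)+1)^2}\,r_g^2\,d\bar f_s\Big]\le\frac{2K\,\mathbb E_uW}{t-u+1}.\tag{12}$$

**Step 4: Case 2(a).** Let $\bar\ell_t(g)=\sum_{u\le t}\mathbb E_uX_t(g)$ and $\lambda=1/(K\theta)$. Then $|\lambda X_t(g)|\le1$. Apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to the episodes in order. With (12), this gives, for each $g$ and either sign,
$$\mathbb E\exp\Big(\pm\lambda B\big(\hat\ell_t(g)-\bar\ell_t(g)\big)-2\lambda^2BK\Gamma_t\Big)\le1.$$
Sum over the $2|\mathcal G|$ choices and apply Jensen's inequality to obtain
$$\mathbb E\max_g|\hat\ell_t(g)-\bar\ell_t(g)|\le\frac{\ln(2|\mathcal G|)}{\lambda B}+2\lambda K\,\mathbb E\Gamma_t=\frac{\mathcal C\theta}B+\frac{2\,\mathbb E\Gamma_t}\theta.$$
By (10) and (11), $|\bar\ell_t(g)-\ell_t(g)|\le2\Gamma_t/\theta$. Now (9) and the choice of $\theta$ give
$$\frac1T\sum_t\mathbb Ee_t\le\frac{\mathcal C\theta}B+\frac{4\bar\Gamma}{\theta T}=4\sqrt{\mathcal C\bar\Gamma/N}.$$
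This proves the claim, since $4\sqrt{10}<13$.

**Step 5: Case 2(b).** Put $\psi(s,\bot)=-\int\psi(s,a)f(da\mid s)$. Then $r_g=\langle v_g,\psi\rangle$ and $\|\psi\|\le\sigma$ hold at $\bot$ as well. Define $z_t$ like $\hat\ell_t$, with $\psi$ in place of $r_g$, so that $\hat\ell_t(g)=\langle v_g,z_t\rangle$.

The calculation for (10) shows that $z_t-\int y\psi\,dM_t$ is a sum of martingale differences, one per episode. These are orthogonal. The calculation for (12), with $\int\|\psi\|^2d\bar f_s\le2\sigma^2$, therefore gives
$$\mathbb E\Big\|z_t-\int y\psi\,dM_t\Big\|^2\le\frac{2\sigma^2\,\mathbb E\Gamma_t}B.$$
By Cauchy–Schwarz and (9), $\frac1T\sum_t\mathbb Ee_t\le\sigma D\sqrt{2\bar\Gamma/N}$, which proves the claim.

Finally, applying the calculation for (10) to $\|\psi\|$ gives $\mathbb E\|z_t\|\le\sigma\,\mathbb E|M_t|\le2\sigma$, as used in Section 3.2. ∎

### B.3 Proof of Theorem 1

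Safety was proved after (4). For the regret, fix $t$ and write $\eta=\eta_{t+1}$ and $g=g_{t+1}$. On $\Phi_t$,
$$\pi_{t+1}-\pi_t=\eta\,\mathbf 1_{\phi_g}(g-\pi_t).$$
Since $\pi_t$ keeps $\Phi_t$, applying (2) from any $s\in\Phi_t$ gives $|V_{t+1}(s)-V_t(s)|\le\eta H$. Therefore $|Q_{t+1}(s,a)-Q_t(s,a)|\le\eta H$ whenever $\Phi_t$ admits $(s,a)$. This includes all actions of $\pi_t$ on $\Phi_t$.

Now apply (2) from the initial distribution. Replace $Q_{t+1}$ by $Q_t$ at admitted actions, and bound it by 1 at the blocked actions of $g$. We get
$$J(\pi_{t+1})-J(\pi_t)\le\eta H\big(\ell_t(g)+U_t(g)+2\eta H\big).\tag{13}$$
By the definition of $\epsilon_t$, the first inequality of Lemma 1, and Assumption 4,
$$\ell_t(g)\le\inf_{g'}\ell_t(g')+2e_t+\epsilon_t\le-\frac{J(\pi_t)-J^*-\xi}{\nu H}+2e_t+\epsilon_t.\tag{14}$$

Define
$$\Delta_t=\max\{0,J(\pi_t)-J^*-\xi\},\qquad\mathrm{err}_t=2e_t+\epsilon_t+U_t(g_{t+1})+2H\eta_{t+1}.$$
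Since $\eta_{t+1}\le\nu$ and $\mathrm{err}_t\ge0$, inequalities (13) and (14) imply
$$\Delta_{t+1}\le(1-\eta_{t+1}/\nu)\Delta_t+\eta_{t+1}H\,\mathrm{err}_t.$$
Equivalently, $\Delta_t\le(t/2+\nu)(\Delta_t-\Delta_{t+1})+\nu H\,\mathrm{err}_t$. Summation by parts gives
$$\sum_{t=1}^T(t/2+\nu)(\Delta_t-\Delta_{t+1})=\nu\Delta_1+\frac12\sum_{t=1}^T\Delta_t-(T/2+\nu)\Delta_{T+1}.$$
As $\Delta_1\le1$, it follows that
$$\frac1T\sum_{t=1}^T\Delta_t+\Delta_{T+1}\le\frac{2\nu}T+\frac{2\nu H}T\sum_{t=1}^T\mathrm{err}_t.$$
Lemmas 1 and 2 and Assumption 3 give
$$\frac1T\sum_t\mathbb E\,\mathrm{err}_t\le26\sqrt{\nu H\Lambda^3\mathcal C/N}+\epsilon+(3K\zeta+4)\frac{\nu H\Lambda}T.$$
Substituting, and using $2\nu\le2\nu^2H^2\Lambda$, proves both bounds. ∎

### B.4 Proof of Proposition 1

Fix $g^*\in\mathcal G$. On $\phi_{g_t}$, the shield $g_t$ puts no mass on blocked actions. Convexity of $J$ and nonnegativity of $Q^{g_t}$ therefore give
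$$\begin{aligned}J(g_t)-J(g^*)&\le H\,\mathbb E_{s\sim d^{g_t}}\int Q^{g_t}(s,a)(g_t-g^*)(da\mid s)\\&=\langle\tilde\nabla_t,g_t-g^*\rangle-H\,\mathbb E_{s\sim d^{g_t}}\int_{\text{blocked}}Q^{g_t}(s,a)\,g^*(da\mid s)\\&\le\langle\tilde\nabla_t,g_t-g^*\rangle.\end{aligned}$$
In expectation, the last expression is at most $\mathbb E\langle\hat\nabla_t,g_t-g^*\rangle+\beta D$.

The rest is the inexact mirror descent argument of [18]. Let $g^\circ$ be the exact minimizer in round $t$. First-order optimality and strong convexity yield
$$\eta\langle\hat\nabla_t,g_t-g^*\rangle\le D_R(g^*,g_t)-D_R(g^*,g^\circ)+\frac{\eta^2}{2\alpha}\|\hat\nabla_t\|^2.$$
The three-point identity gives
$$D_R(g^*,g_{t+1})-D_R(g^*,g^\circ)\le\langle\nabla R(g^\circ)-\nabla R(g_{t+1}),\,g^*-g_{t+1}\rangle\le L_R\epsilon D.$$
Combine these inequalities, take expectations and sum over $t$. Then use $D_R(g^*,g_1)\le L_RD^2/2$, divide by $\eta T$, and take the infimum of $J(g^*)$ over $g^*$. ∎

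### B.5 Proof of Theorem 2

In both constructions, an episode starts uniformly in one of $m$ states, pays nothing there, and moves to an absorbing state. An absorbing state is either *free*, with cost 0, or *costly*, with cost $1/2$ per step. Thus $J(\pi)$ is half the probability of reaching a costly state, which is affine in $\pi$. All shields are deterministic and play a fixed action at absorbing states.

**(i)** Let $m=\lceil2T/k\rceil$. At start state $s$, each action $a\le k$ leads to its own absorbing state $x_{s,a}$. All other actions lead to a costly state $x_0$. The model $P^\#$ is exact.

The initial shield always plays action $K$. Its invariant consists of the start states and $x_0$. For each $s$ and $a\le k$, the shield $g_{s,a}$ differs from it only by playing $a$ at $s$, and its invariant also contains $x_{s,a}$. So $|\mathcal G|=1+mk\le2T+k$, and at most $k$ of the $K$ actions are blocked at any state of an invariant.

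Choose one $x_{s,a}$ uniformly to be free, and make all the others costly. Until the learner acquires the corresponding shield, its observations are the same as if every absorbing state were costly. It therefore acquires that shield with probability at most $T/(mk)\le1/2$.

If it does not acquire that shield, its output cannot reach the free state and has regret $1/(2m)$. Since $m\le3\max\{1,T/k\}$, the regret averaged over instances is at least $\frac1{12}\min\{1,k/T\}$.

**(ii)** Use one free and one costly absorbing state. Let $\mathcal G$ consist of all $K^m$ maps from start states to actions, each with the whole state space as its invariant. Draw $a^*(s)$ uniformly and independently for each $s$. Action $a$ at $s$ reaches the costly state with probability $1/2-\delta\mathbf 1\{a=a^*(s)\}$, where $\delta=\frac14\min\{1,\sqrt{mK/N}\}$. An output $\hat\pi$ has regret
$$\frac\delta{2m}\sum_s\big(1-\hat\pi(a^*(s)\mid s)\big).$$

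Fix $s$ and the other coordinates of $a^*$. Let $\mathbb P_a$ be the law of the interaction when $a^*(s)=a$, and let $\mathbb P_0$ be its law when no action at $s$ is favored. Let $n_a$ be the expected number of plays of $(s,a)$ under $\mathbb P_0$, so that $\sum_an_a\le N/m$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac{n_a}2\ln(1-4\delta^2)\le4\delta^2n_a.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_a\mathbb E_{\mathbb P_a}\hat\pi(a\mid s)\le\frac1K+\sqrt{\frac{2\delta^2N}{mK}}\le\frac12+\frac{\sqrt2}4<\frac67.$$
The regret averaged over instances is thus at least $\delta/14$. Substituting $m=\ln|\mathcal G|/\ln K$ completes the proof. ∎
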